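# Controller Synthesis for Multi-Agent Systems With Intermittent Communication: Servicing Beyond the Maximum Dwell Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a mobile *leader* that carries state information to $Q$ dead-reckoning linear *followers*, which start within distance $L$ of a goal. Existing guarantees based on *metric temporal logic* (MTL) keep every position error below the communication radius and assume that every optimization in a replanning loop is feasible. We remove both requirements by letting the errors grow and then sweeping the uncertainty sets. For fully actuated followers whose gain can hold them in the goal region, we define a *load* that one linear program approximates. If the leader is limited only by its speed, its sampling period and periodic recharging, a small load brings all followers to the goal region in time $O(\log L)$, after which they reach consensus. Conversely, if the output matrix is invertible, or satisfies a more general growth condition, no causal strategy succeeds unless the load is at most polylogarithmic in $L$, whatever $Q$ is. For an invertible output matrix and fixed $Q$, the least worst-case leader speed is $L^{h/(h+k)}$ up to logarithmic factors. Here $h$ is the sum of the positive real parts of the followers' eigenvalues and $k$ is their gain. The dwell-time specifications require speed of order $L$. For other leader dynamics and MTL constraints we give a sufficient condition that does not involve the disturbances.

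## I. Introduction

A robot without an absolute position sensor drifts away from its own state estimate. Zegers et al. [3] proposed that a mobile leader visit such robots and reset their estimates. Xu et al. [1] expressed the required *dwell-time conditions* in MTL, together with practical constraints such as recharging, and computed the leader's inputs by repeated mixed-integer programming. Their main result [1, Theorem 4] asserts termination, satisfaction of the specification and consensus. The later paper [2] removes the minimum dwell time and obtains approximate consensus for underactuated followers. Sun et al. [4] coordinate several leaders by reactive synthesis.

To our knowledge, [2, Theorem 4] is the strongest guarantee for the single-leader problem. It shares two hypotheses with [1, Theorem 4]. First, every optimization met during execution must be feasible, which depends on the disturbances. Second, the error bound $V_T$ must satisfy $V_T\le (R-\eta)/\|C\|$, where $R$ is the communication radius and $\eta$ is a tolerance. The leader must therefore reach every follower within a fixed time, however far away it starts. Neither paper gives a condition that every successful leader must meet.

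We let the leader wait. Meanwhile the followers approach the goal and one another, and their uncertainty sets grow. The leader then sweeps these sets, and one sweep can serve many followers. A *plan* records when and where to sweep. Its *load* compares its cost with the leader's speed and sampling rate. Our main result, Theorem 5, concerns fully actuated followers satisfying Assumptions 1 and 2, and has three parts.

1. For any leader dynamics and MTL constraint, one additional formula that does not involve the disturbances guarantees stability and consensus. The errors may exceed $R$.
2. For a speed-limited leader with a recharging constraint, a small load guarantees that the formula is satisfiable, and we construct the trajectory.
3. Under Assumption 3, which holds whenever $C$ is invertible, and a normalization of the leader's resources, this condition is necessary up to a power of $\log L$. This holds for every initial configuration and against all causal strategies.

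Section V derives the optimal speed exponents for invertible $C$. They are strictly smaller than those that the specifications of [1], [2] can attain. It also gives a sufficient condition for the underactuated followers of [2].

Sweeping for evaders of bounded speed, and bounding a searcher's speed by the area it can clear, are known ideas [5], [6]. Those works treat one planar region that expands at constant speed. Evans and Kirkpatrick [7] compare query frequencies for many entities with growing uncertainty regions, where a query needs no travel or search. The role of unstable eigenvalues in volume counting is familiar from data-rate theorems [8]. Our algorithm uses threshold rounding [9] and the estimation of tree lengths by counting grid cells [10].

## II. Background and Problem Formulation

### A. Agent Dynamics

Follower $i\in\{1,\dots,Q\}$ obeys
$$\dot x_i=Ax_i+Bu_i+d_i,\qquad y_i=C(x_i-x_g),\tag{1}$$
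where $x_i\in\mathbb R^m$, $y_i\in\mathbb R^z$, $B$ has full row rank, and $d_i$ is measurable with $\|d_i(t)\|\le\bar d$. Positions are thus measured from the goal. Norms are Euclidean, and $\mathbb B(s)$ is the closed ball of radius $s$ about the origin. Let $L$ bound all $\|y_i(0)\|$, and put $\Lambda=\ln(e+L)$.

The leader's position $y_0$ starts at a base $y_b$. A *speed-limited* leader can follow exactly the paths with $\|\dot y_0\|\le v$. Our lower bounds also apply to any other vehicle whose speed is at most $v$.

### B. Sensing and Communication

The leader senses and communicates at the *sampling instants* $jT_s$, $j=0,1,\dots$. It *services* follower $i$ at such an instant if $\|y_i-y_0\|\le R$ and the follower's channel is on. Our designs keep all channels on. A follower in the *feedback region* $\mathbb B(R_g)$ knows its state continuously.

A *contact* occurs when a follower is within distance $R$ of the leader at a sampling instant, or is in the feedback region. A *strategy* is a deterministic causal rule for the leader's motion and the channels. It may use all initial states, and the entire state history of each follower once that follower has made contact. We write
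$$\nu=\min\{v/R,\ 1/T_s\}.$$

### C. State Observer and Error Dynamics

Outside the feedback region we use the observer and controller of [1]:
$$\dot{\hat x}_i=A\hat x_i+Bu_i,\qquad u_i=-B^+\big(A\hat x_i+k(\hat x_i-x_g)\big),\quad k>0.\tag{2}$$
Each service resets $\hat x_i$ to $x_i$. The *age* of an estimate is the time since its last reset, or since time $0$. Put $w_i=x_i-\hat x_i$ and $\hat y_i=C(\hat x_i-x_g)$. Between resets, $\dot w_i=Aw_i+d_i$ and $\dot{\hat y}_i=-k\hat y_i$. The position is continuous across resets and satisfies
$$\dot y_i=-ky_i+\varpi_i,\qquad \varpi_i=C\big((A+kI)w_i+d_i\big).\tag{3}$$

Under (2) alone, a constant disturbance leaves the offset $d_i/k$ even with exact state information. The exact consensus asserted in [1] therefore needs a modification. Inside the feedback region, where $\hat x_i=x_i$, we add to $u_i$ the standard bounded robust term (cf. [11])
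$$-B^+\frac{\bar d\,\tilde x_i}{\|\tilde x_i\|+e^{-t}},\qquad \tilde x_i=x_i-x_g.\tag{4}$$
Without (4), our results hold with $\limsup\|\tilde x_i\|\le\bar d/k$ in place of exact consensus.

**Assumption 1.** $\hat x_i(0)=x_i(0)$ for all $i$, and the leader knows these states.

**Assumption 2.** $\|C\|\bar d<kR_g$.

The next assumption is used only for necessity.

**Assumption 3.** At least one of the following holds:

- (a) $A$ has no eigenvalue with positive real part.
- (b) For some $\alpha>0$ and all large $t$, the second singular value of $Ce^{At}$ is at least $e^{\alpha t}$.
- (c) $C$ is square and invertible.

### D. Metric Temporal Logic (MTL)

Formulas are evaluated at index $0$ of the sampled trajectory, and predicates may depend on time. The formula $\Diamond_{[a,b]}\phi$ holds at index $j$ if $\phi$ holds at some index in $[j+a,j+b]$. The formula $\Box\phi$ holds at $j$ if $\phi$ holds at every index from $j$ on. We ask for satisfaction on the infinite trajectory, which implies the weak satisfaction of prefixes used in [1].

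The leader's practical constraints form an MTL formula $\phi_p$. An example is recharging in a station $G\ni y_b$ at least every $T_c$ time units:
$$\phi_c=\Box\Diamond_{[0,\lfloor T_c/T_s\rfloor]}(y_0\in G).$$

### E. Problem Statement

**Problem 1.** Find a strategy that achieves the following for all admissible disturbances.

- *Correctness:* the leader's trajectory satisfies $\phi_p$.
- *Stability:* every $w_i$ is uniformly bounded.
- *Consensus:* every follower enters the feedback region in finite time, and $x_i(t)\to x_g$.

Let $g(t)=\int_0^te^{\|A\|s}ds$. By Assumption 2 we can fix $\tau\in(0,T_c/2]$ so small that
$$R':=\frac{\|C\|\,\bar d\,g(2\tau)}{1-e^{-2k\tau}}<R_g.\tag{5}$$
Put $t_r=r\tau$ and call $[t_r,t_{r+1}]$ *round* $r$. Let $\bar r$ be the least integer $r\ge0$ with $e^{-kt_r}L\le R$.

The letters $c$ and $p$ denote positive constants that may change from line to line. They depend only on $A,C,k,\bar d,R,R_g,y_b,\tau$, and never on $Q$, $L$, $v$, $T_s$ or the initial states. In statements about round $r$, $X\lesssim Y$ means $X\le c(1+r)^pY$. Note that $\bar r+1\le c\Lambda$.

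## III. Stability and Consensus Analysis

Assumptions 1 and 2 hold throughout this section. We first give sufficient conditions for consensus (Theorems 1–3), and then a necessary one (Theorem 4).

### A. Sufficient Conditions

**Theorem 1.** *Suppose follower $i$ is serviced at time $t^*$ and its age is afterwards at most $2\tau$. Until it enters the feedback region,*
$$\|y_i(t)\|\le R'+e^{-k(t-t^*)}\|y_i(t^*)\|,\qquad t\ge t^*.$$
*A follower that enters the feedback region stays there, and $x_i(t)\to x_g$.*

*Proof.* Let $t'$ be the last service before $t$, and let $s=t-t'\le2\tau$. Then
$$\|y_i(t)\|\le e^{-ks}\|y_i(t')\|+\|C\|\bar d\,g(s).$$
The function $g$ is convex, $1-e^{-ks}$ is concave, and both vanish at $0$. Their ratio is thus nondecreasing, so $\|C\|\bar d\,g(s)\le R'(1-e^{-ks})$. Hence
$$\|y_i(t)\|-R'\le e^{-ks}\big(\|y_i(t')\|-R'\big),$$
and induction over the services gives the bound.

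In the feedback region,
$$\dot{\tilde x}_i=-\Big(k+\frac{\bar d}{\|\tilde x_i\|+e^{-t}}\Big)\tilde x_i+d_i .$$
On its boundary, $y_i^T\dot y_i\le-kR_g^2+\|C\|\bar dR_g<0$, so the region is invariant. Moreover,
$$\frac{d}{dt}\|\tilde x_i\|^2\le-2k\|\tilde x_i\|^2+\frac{2\bar d\|\tilde x_i\|e^{-t}}{\|\tilde x_i\|+e^{-t}}\le-2k\|\tilde x_i\|^2+2\bar de^{-t},$$
which gives $\tilde x_i\to0$. ∎

We next enclose the position errors in boxes. Let $\sigma_{r,1}\ge\dots\ge\sigma_{r,z}\ge0$ be the singular values of $Ce^{At_r}$, padded with zeros if needed. Let $f_{r,j}$ be corresponding orthonormal left singular vectors. Define
$$\ell_{r,j}=R+\bar d\int_0^{t_{r+2}}\|f_{r,j}^TCe^{As}\|\,ds,\qquad K_r=\{y:|f_{r,j}^Ty|\le\ell_{r,j}\ \text{for all }j\},$$
$$V_r=\prod_j\frac{\ell_{r,j}}{R},\qquad \rho_r=\max_j\ell_{r,j}.$$
Then $\mathbb B(R)\subset K_r\subset\mathbb B(\sqrt z\rho_r)$, $V_r\ge1$ and $\rho_r\le RV_r$.

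**Lemma 1.**

1. *If the age is at most $t_{r+2}$ and $\Theta$ commutes with $A$, then $C\Theta w_i\in\|\Theta\|K_r$.*
2. *$c^{-1}(1+\sigma_{r,j})\le\ell_{r,j}\lesssim1+\sigma_{r,j}$.*
3. *$V_r\lesssim V_{r'}$ for all $r'\ge r$.*

*Proof.* Part 1 follows from $C\Theta w_i(t)=\int Ce^{As}\Theta d_i(t-s)\,ds$, where $s$ runs from $0$ to the age.

For $s\in[t_r,t_{r+2}]$ we have $\|f_{r,j}^TCe^{As}\|\ge e^{-2\tau\|A\|}\sigma_{r,j}$. This gives the lower bound in part 2. Let $\Pi$ be the spectral projector of $A$ for the eigenvalues with positive real part. Then
$$Ce^{As}=Ce^{At}\,e^{A(s-t)}\Pi+Ce^{As}(I-\Pi).\tag{6}$$
The norm of $e^{Au}\Pi$ is bounded and integrable on $u\le2\tau$, and $\|e^{As}(I-\Pi)\|\le c(1+s)^{m-1}$ for $s\ge0$. Take $t=t_r$, multiply by $f_{r,j}^T$ and integrate to get the upper bound in part 2.

With $s=t_r$ and $t=t_{r'}$, (6) and Weyl's inequality give $\sigma_{r,j}\le c\sigma_{r',j}+c(1+r)^{m-1}$. Part 3 now follows from part 2. ∎

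Let $K$ be a box centered at $0$, with orthonormal axes $f_j$ and half-sides $\ell_j\ge R$, of which $\ell_1$ is the largest. Put $\varepsilon=R/(4\sqrt z)$ and $M_j=\lceil\ell_j/\varepsilon\rceil$. The *raster* of $K$ consists of the $n=\prod_j(2M_j+1)$ points $\varepsilon\sum_j\iota_jf_j$ with integers $|\iota_j|\le M_j$. List them as $b_1,\dots,b_n$ in back-and-forth order, so that $\iota_1$ is nondecreasing and consecutive points are at distance $\varepsilon$.

The leader *sweeps $K$ around a path $\xi$* if there are sampling instants $s_1<\dots<s_n$ with
$$s_{j+1}-s_j\le\tau/n,\qquad\|y_0(s_j)-\xi(s_j)-b_j\|\le R/2.\tag{7}$$

**Theorem 2.** *Suppose the leader sweeps $K$ around $\xi$. If $\Delta=y_i-\xi$ stays in $K$ and $\|\dot\Delta\|\le2\ell_1/\tau$ on $[s_1,s_n]$, then follower $i$ is serviced at some $s_j$.*

*Proof.* Call the raster points with $\iota_1=a$ layer $a$, and let $u_a$ be the instant of its first point. From $u_a$ until the next layer begins, or the sweep ends, at most $\tau/(2M_1+1)$ time passes. During that time $\Delta$ moves by at most $2\ell_1/(2M_1+1)\le\varepsilon$.

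Put $\varphi(a)=f_1^T\Delta(u_a)-a\varepsilon$. Then $\varphi(-M_1)\ge0\ge\varphi(M_1)$, and consecutive values differ by at most $2\varepsilon$. So $|\varphi(a)|\le\varepsilon$ for some $a$. That layer contains a point $b_j$ within $\sqrt z\varepsilon$ of $\Delta(u_a)$. Hence $\|\Delta(s_j)-b_j\|\le(\sqrt z+1)\varepsilon\le R/2$, and (7) gives $\|y_i(s_j)-y_0(s_j)\|\le R$. ∎

Let $q_{i,r}=e^{-kt_r}y_i(0)$, the undisturbed position of follower $i$ at time $t_r$.

**Definition 1.** A *plan* $\mathcal P$ consists of finite sets $P_0,\dots,P_{\bar r}\subset\mathbb R^z$ and closed polygons $\Gamma_r$ through the origin and all points of $P_r$. It must *cover* every follower $i$, meaning that $q_{i,r}\in q+K_r$ for some $r$ and $q\in P_r$. Its costs and its *load* are
$$N=\sum_r|P_r|V_r,\qquad D=\sum_r\operatorname{length}(\Gamma_r),\qquad \lambda(\mathcal P)=\max\{N/\nu,\ D/v\}.$$

For $q\in P_r$, put $\xi_{r,q}(t)=e^{-k(t-t_r)}q$. Define
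$$\beta_0=\|A+kI\|+\|C\|\bar d/R,\qquad\beta=(1+\beta_0/k)(1+k\tau\sqrt z),$$
$$T_f=t_{\bar r+1}+\frac1k\ln\Big(1+\frac{L+\sqrt z\beta\max_{r\le\bar r}\rho_r}{R_g-R'}\Big).$$
Since $\ln(1+\rho_r)\le c(1+r)$, we have $T_f\le c\Lambda$.

**Theorem 3.** *Let $\mathcal P$ be a plan. Suppose that, for every $r$ and $q\in P_r$, the leader sweeps $\beta K_r$ around $\xi_{r,q}$ within every round $r'\ge r$ that ends by time $T_f$. Then every follower enters the feedback region by time $T_f$, $\|w_i(t)\|\le\bar d\,g(t_{\bar r+2})$ for all $t$, and $x_i(t)\to x_g$.*

*Proof.* Let $q\in P_r$ cover follower $i$. We show by induction that it is serviced in every round $r'\ge r$ that ends by $T_f$ and before it enters the feedback region.

Through round $r$ its age is at most $t_{r+1}$. In each later round up to $r'$, the induction hypothesis bounds its age by $2\tau$. So the age is at most $t_{r+2}$ on $[0,t_{r'+1}]$, and Lemma 1 gives $\varpi_i\in\beta_0K_r$ there. By (3), the difference $\Delta=y_i-\xi_{r,q}$ satisfies, during round $r'$,
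$$\Delta(t)=e^{-k(t-t_r)}(q_{i,r}-q)+\int_0^te^{-k(t-s)}\varpi_i(s)\,ds\in(1+\beta_0/k)K_r .$$
Also $\dot\Delta=-k\Delta+\varpi_i\in(k+2\beta_0)K_r$, so $\|\dot\Delta\|\le2\beta\rho_r/\tau$. Theorem 2, applied to $\beta K_r$, completes the induction.

Suppose the follower has not entered by $T_f$. At its service time $t^*\le t_{r+1}$ in round $r$, (3) gives $\|y_i(t^*)\|\le L+\sqrt z\beta\rho_r$. Theorem 1 then gives $\|y_i(T_f)\|<R_g$, a contradiction.

The age is at most $t_{\bar r+2}$ before entry, and $w_i=0$ afterwards. Convergence follows from Theorem 1. ∎

### B. A Necessary Condition

Let $\mu$ be the uniform probability measure on the unit ball of $\mathbb R^m$, and let $d_0=\bar de^{-\|A\|\tau}$. To each $\omega$ in this ball associate the admissible disturbance that equals $d_0e^{At}\omega$ on $[0,\tau]$ and $0$ afterwards. Until its first contact, follower $i$ then has position
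$$Y_i(t,\omega)=e^{-kt}y_i(0)+d_0\min\{t,\tau\}\,Ce^{At}\omega.$$
Call a set $J$ of followers *$r$-separated* if $q_{i,r}-q_{i',r}\notin K_r$ for all distinct $i,i'\in J$. Put $\bar R=\max\{R,R_g\}$.

**Lemma 2.** *Let $J$ be $r$-separated, and let $\zeta$ be a path on round $r$ whose norm and speed are at most $U$. Let $\Sigma$ be a finite subset of the round, or the whole round. Let $H_i$ be the set of $\omega$ such that $\|Y_i(t,\omega)-\zeta(t)\|\le\bar R$ for some $t\in\Sigma$. Then*
$$V_r\sum_{i\in J}\mu(H_i)\lesssim\min\{|\Sigma|,\ U+\rho_r\}.$$

*Proof.* Fix a time $t$ in the round and a point $y$. Let $E_i=\{\omega:\|Y_i(t,\omega)-y\|\le2\bar R\}$.

For $r\ge1$, the vector $\omega'=e^{A(t-t_r)}\omega$ has norm and density at most $c$. Write it in the right singular basis of $Ce^{At_r}$. On $E_i$, its $j$th coordinate is confined to an interval of length $4\bar R/(d_0\tau\sigma_{r,j})$ whenever $\sigma_{r,j}>0$. By Lemma 1,
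$$\mu(E_i)\le c\prod_j(1+\sigma_{r,j})^{-1}\lesssim1/V_r.$$
For $r=0$ this bound is trivial.

If $E_i\neq\emptyset$, Lemma 1 gives $q_{i,r}\in e^{k(t-t_r)}y+cK_r$. The boxes $q_{i,r}+K_r/2$, $i\in J$, are disjoint. Comparing volumes shows that at most $c$ of the sets $E_i$ are nonempty. Therefore
$$V_r\sum_{i\in J}\mu(E_i)\lesssim1.\tag{8}$$
For finite $\Sigma$, summing (8) over $t\in\Sigma$ with $y=\zeta(t)$ proves the first bound.

If $H_i\ne\emptyset$, then $\|q_{i,r}\|\le c(U+\rho_r)$. Lemma 1 with $\Theta=A$ then gives $\|\dot Y_i\|\le c(U+\rho_r)$ throughout the round. Divide the round into at most $c(U+\rho_r)$ intervals, on each of which $Y_i-\zeta$ moves by at most $\bar R$ for all such $i$. Applying (8) at their left endpoints proves the second bound. ∎

**Theorem 4.** *Let Assumption 3 hold and $\nu\ge1$. If some strategy with speed at most $v$ brings every follower into the feedback region for all admissible disturbances, then some plan has $\lambda(\mathcal P)\le c\Lambda^p$.*

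*Proof.* If $\nu>(e+L)^z$, take for $P_0$ a grid of spacing $R/\sqrt z$ covering $\mathbb B(L)$. Its costs are at most $c(e+L)^z$, so its load is at most $c$. In case (a), take $P_{\bar r}=\{0\}$, for which $D=0$ and $N=V_{\bar r}\le c\Lambda^p$.

We may therefore assume $\nu\le(e+L)^z$ and that (a) fails. If $C$ is invertible and $A$ has at least two unstable eigenvalues, counted with multiplicity, restricting $Ce^{At}$ to the unstable subspace gives (b). Two cases remain: case (b), and case (c) with exactly one unstable eigenvalue $\alpha>0$. In both, Lemma 1 gives
$$V_r\ge c^{-1}e^{\alpha t_r}.\tag{9}$$

*Step 1: disturbances that avoid the feedback region.* We find constants $L_0$ and $\mu_0>0$ with the following property. Every *far* follower, meaning one with $\|y_i(0)\|>L_0$, has a set $\Omega_i$ with $\mu(\Omega_i)\ge2\mu_0$ on which $Y_i$ never enters $\mathbb B(R_g)$.

In case (b), Lemma 1 gives
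$$\rho_r\lesssim e^{-\alpha t_r}V_r.\tag{10}$$
Apply Lemma 2 with $\zeta=0$ and $J=\{i\}$. The measure of the $\omega$ for which $Y_i$ meets the region in round $r$ is $\lesssim e^{-\alpha t_r}$. Choose a constant $r_0$ such that these bounds sum to at most $1/2$ over $r\ge r_0$. Let $\Omega_i$ consist of the $\omega$ that avoid the region from time $t_{r_0}$ on.

In case (c), let $f$ be a unit left eigenvector for $\alpha$, with its sign chosen so that $f^TC^{-1}y_i(0)\ge0$. Let $\Omega_i=\{\omega:f^T\omega\ge1/2\}$. On this set $f^TC^{-1}Y_i\ge d_0\tau e^{\alpha t}/2$ for $t\ge\tau$. Hence
$$\|Y_i(t,\omega)\|\ge c^{-1}e^{\alpha t}\qquad(t\ge\tau),\tag{11}$$
which excludes the region after a constant time $t_{r_0}$.

In both cases, $L_0=e^{kt_{r_0}}(R_g+\sqrt z\rho_{r_0})$ excludes entry before $t_{r_0}$.

*Step 2: one run that is hard for all far followers.* Give the other followers zero disturbance. For each far follower keep a set of candidates, initially $\Omega_i$, and run the strategy as follows.

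At each sampling instant $t$, and for each far follower not yet committed, delete the candidates with $\|Y_i(t,\omega)-y_0(t)\|\le R$. If the remaining candidates have measure at least $\mu_0$, report no contact. Otherwise, commit the follower to one of the candidates just deleted, report contact, and let it evolve under that disturbance.

A follower that is never committed keeps a set of candidates of measure at least $\mu_0$ forever. Assign it one of them. All reports agree with the chosen disturbances, so by causality this is a genuine run of the strategy. A follower that is never committed never enters the feedback region in this run. Since the strategy succeeds, every far follower is committed.

Thus the candidates deleted for each far follower have measure at least $\mu_0$. Since $\sum_{r\ge0}1/(2(r+1)^2)<1$, we can assign the follower to a round $r$ in which the deleted measure is at least $\mu_0/(2(r+1)^2)$.

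*Step 3: the plan.* Among the followers assigned to round $r$, choose a maximal $r$-separated set $J_r$. Put $P_r=\{q_{i,r}:i\in J_r\}$. By maximality, $P_r$ covers all followers assigned to that round.

Suppose $P_r\ne\emptyset$. Apply Lemma 2 to $\zeta=y_0$, with $\Sigma$ the sampling instants in the round and $U=\|y_b\|+v(1+t_{r+1})$. Since $\nu\ge1$, we have $U\lesssim v$ and $|\Sigma|\le c/T_s$. Hence
$$|P_r|V_r\lesssim\min\{1/T_s,\ v+\rho_r\}.\tag{12}$$

We claim that $\rho_r\lesssim v$. For $r$ below any fixed constant, this follows from $v\ge R$. For larger $r$ in case (b), (10) lets us absorb the term $\rho_r$ in (12), so $\rho_r\le RV_r\lesssim v$. In case (c), some candidate was deleted in the round, so (11) gives $e^{\alpha t_r}\le c(U+R)$. Since $\rho_r\lesssim e^{\alpha t_r}$ by Lemma 1, the claim follows.

Consequently $|P_r|V_r\lesssim\nu$. With (9), this forces $r\le c\ln(e+\nu)\le c\Lambda$.

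The path $e^{k(t-t_r)}y_0(t)$ on round $r$ has norm and length at most $cU$. It passes within $c\rho_r$ of every point of $P_r$, namely at an instant when a candidate of that follower was deleted. Adding detours to these points and joining both ends to the origin gives a polygon with
$$\operatorname{length}(\Gamma_r)\le cU+c|P_r|\rho_r\lesssim v.$$

If $P_r\ne\emptyset$ for some $r>\bar r$, use instead the plan $P_{\bar r}=\{0\}$. Lemma 1 gives $V_{\bar r}\le c\Lambda^pV_r$, so its load is at most $c\Lambda^p$. Otherwise, add to $P_0$ at most $c$ points of $\mathbb B(L_0)$ that cover the followers that are not far. Summing the costs over $r\le\bar r$ finishes the proof. ∎

**Remark 1.** Assumption 2 cannot be dropped. Let $A=C=I$ and $\bar d>kR_g$, and apply the constant disturbance $\bar df$ with $\|f\|=1$. Then $f^Tw_i\ge0$. By (3), $f^Ty_i\ge\bar d/k$ persists under any services once it holds.

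**Remark 2.** Assumption 3 cannot be dropped from Theorem 4. Let $A=\begin{pmatrix}1&-1\\1&1\end{pmatrix}$, $C=(1\ \ 0)$ and $\bar d<R_g\min\{1,k\}$. Without resets, $w_i(t)$ is within $\bar d$ of $e^{At}w_\infty$ for some vector $w_\infty$. Since $Ce^{At}w_\infty$ has arbitrarily large zeros, the follower reaches the feedback region unaided. Yet a plan covering a follower at distance $L$ has $N+D\ge c^{-1}\min_t(e^t+Le^{-kt})$, which is a power of $L$.

## IV. Controller Synthesis With Intermittent Communication and MTL Specifications

We first write the hypothesis of Theorem 3 in MTL. Fix $q\in P_r$ and a round $r'\ge r$ that ends by $T_f$. Let $b_1,\dots,b_n$ be the raster of $\beta K_r$, and put $n'=\lfloor\tau/(nT_s)\rfloor$. Let $\pi_j$ state that $t$ is in round $r'$ and $\|y_0-\xi_{r,q}-b_j\|\le R/2$. Define
$$\phi_{\mathcal P}=\bigwedge_{r,q,r'}\Diamond_{[0,\lfloor T_f/T_s\rfloor]}\Big(\pi_1\wedge\Diamond_{[1,n']}\big(\pi_2\wedge\cdots\wedge\Diamond_{[1,n']}\pi_n\big)\Big).\tag{13}$$
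This formula involves only the leader's position and time.

**Lemma 3.** *There is a constant $c_0$ such that, if $\lambda(\mathcal P)\le1/c_0$, a speed-limited leader has an explicit trajectory satisfying $\phi_c\wedge\phi_{\mathcal P}$.*

*Proof.* The raster of $\beta K_r$ has at most $c_1V_r$ points, where $c_1=(8\sqrt z\beta+3)^z$. Put $c_2=5+3c_1$. For large $c_0$ we have $T_s\le\tau/(2c_2N)$. Let $\delta$ be the largest multiple of $T_s$ not exceeding $\tau/(2c_2N)$, so that $\delta\ge\tau/(4c_2N)$. The leader moves in *slots* of length $\delta$.

In each round $r'$ that ends by $T_f$, the leader leaves its base at the first sampling instant and goes to the origin. For each $r\le r'$ with $P_r\neq\emptyset$, it then follows
$$y_0(t)=e^{-k(t-t_r)}\gamma(t)+b(t).$$
Here $\gamma$ runs along $\Gamma_r$ and pauses at each $q\in P_r$. We may assume that $\Gamma_r$ has no vertices other than these points and the origin. During a pause, $b$ moves from $0$ to $b_1$, through the raster, and back to $0$, at one grid step per slot. At other times $b=0$. Finally the leader returns to its base, where it waits for the next round. After the last round it stays there.

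Let $D'=D+2\|y_b\|$, and traverse each straight leg at a rate of at most $D'/N$ per slot. There are at most $2N+2\le4N$ legs, so travel takes at most $5N$ slots. The pauses take at most $3c_1N$ slots. The trip thus lasts at most $c_2N\delta\le\tau/2$ and fits within the round.

Since $\delta\le\tau/(c_1V_r)$ whenever $P_r\ne\emptyset$, condition (7) holds. Visits to the base are at most $2\tau\le T_c$ apart, so $\phi_c$ holds. The speed is at most
$$\frac{D'/N+\varepsilon}{\delta}+kD\le c(N+D)\le c\,\lambda(\mathcal P)\,v,$$
which is at most $v$ for large $c_0$. ∎

To find a plan, we use two families of half-open *cells* for each $r\le\bar r$.

- The *tiles* partition $\mathbb R^z$ into translates of $K_r/2$.
- The *cubes* belong to the nested grids, with a vertex at the origin, of sides $2^s\rho_r$, $s=0,\dots,\bar s$. Here $\bar s$ is the least nonnegative integer with $2^{\bar s}R>L$. We discard every cube whose closure contains the origin.

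Only cells containing some $q_{i,r}$ are needed. Consider the linear program
$$\begin{aligned}\min\ \lambda\quad\text{s.t.}\quad&\sum_rX_{i,r}\ge1,\qquad X_{i,r}\ge0,\\&Z_{r,S}\ge X_{i,r}\quad\text{whenever }q_{i,r}\in S,\\&\sum_r\sum_{\text{tiles }S}V_rZ_{r,S}\le\lambda\nu,\\&\sum_r\sum_{\text{cubes }S}\operatorname{side}(S)Z_{r,S}\le\lambda v.\end{aligned}\tag{14}$$
It has $O(Q\Lambda^2)$ variables and constraints.

**Algorithm 1.**

1. Compute $K_r$ and $q_{i,r}$ for $r\le\bar r$, and solve (14).
2. Assign each follower $i$ to a round with $X_{i,r}\ge1/(\bar r+1)$.
3. For each tile containing the point $q_{i,r}$ of a follower assigned to round $r$, put one such point in $P_r$.
4. Join each point of $P_r$ to the center of its smallest cube, and each center so used to the center of its parent cube. Use the origin in place of the center of a discarded cube. Obtain $\Gamma_r$ by walking around this tree.
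5. Return the plan. If its load is at most $1/c_0$, also return the trajectory of Lemma 3.

**Lemma 4.** *Algorithm 1 returns a plan whose load is at most $c\Lambda^2$ times the least load of any plan.*

*Proof.* Let $\lambda^*$ be the value of (14). Two points of one tile differ by an element of $K_r$, so every follower is covered. Every cell used has $Z_{r,S}\ge1/(\bar r+1)$. Hence $N\le(\bar r+1)\lambda^*\nu$.

Each top-level cube containing some $q_{i,r}$ is discarded, so the tree reaches the origin. Its length is at most $c\rho_r|P_r|$ plus $c$ times the sum of the sides of the cubes used. Since $\rho_r\le RV_r$ and $R\nu\le v$, we get $D\le c(\bar r+1)\lambda^*v$. So the load is at most $c\Lambda\lambda^*$.

Conversely, take any plan $\mathcal P'$ and assign each follower to a round that covers it. Let $X$ indicate this assignment, and let $Z$ indicate the cells it occupies. Each translate of $K_r$ meets at most $3^z$ tiles, so the tile sum is at most $3^zN'$.

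Let $D'_r$ be the length of $\Gamma'_r$. The occupied cubes of side $\sigma\ge\rho_r$ come within $\sqrt z\rho_r$ of $\Gamma'_r$, so there are at most $c(1+D'_r/\sigma)$ of them. If one of them is retained, it is at distance at least $\sigma$ from the origin, so $\sigma\le D'_r+\sqrt z\rho_r$. Each level therefore contributes at most $c(D'_r+\rho_r|P'_r|)$ to the cube sum. There are at most $c\Lambda$ levels, so $\lambda^*\le c\Lambda\,\lambda(\mathcal P')$. ∎

We can now state the main result.

**Theorem 5.** *Consider followers (1) with the observer and controller (2), (4), under Assumptions 1 and 2.*

1. *For any leader dynamics, any MTL formula $\phi_p$ and any plan $\mathcal P$, every leader trajectory satisfying $\phi_p\wedge\phi_{\mathcal P}$ solves Problem 1. All followers are in the feedback region by time $T_f\le c\Lambda$.*
2. *If the leader is speed-limited, $\phi_p=\phi_c$ and $\lambda(\mathcal P)\le1/c_0$, such a trajectory exists and is given by Lemma 3.*
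3. *Suppose also that Assumption 3 holds and $\nu\ge1$. If some strategy with speed at most $v$ and sampling period $T_s$ solves Problem 1, for any $\phi_p$, then Algorithm 1 returns a plan of load at most $c\Lambda^p$. Its plan then solves Problem 1 with $\phi_p=\phi_c$ for a speed-limited leader with speed $c\Lambda^pv$ and sampling period $T_s/(c\Lambda^p)$.*

*Proof.* Formula (13) expresses the hypothesis of Theorem 3, which gives part 1. Part 2 is Lemma 3. In part 3, Theorem 4 and Lemma 4 bound the load. Replacing $(v,T_s)$ by $(sv,T_s/s)$ divides every load by $s$, so part 2 applies with $s=c\Lambda^p$. ∎

**Remark 3.** Followers may have several types $(k_i,\bar d_i)$, as in [1]. Choose a common $\tau$, form one plan per type, and add the costs. Theorem 3 and Lemma 3 treat the sweeps one at a time. Theorem 4 applies to each type with the other followers undisturbed. Theorem 5 therefore persists, with constants that depend on the list of types.

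## V. Implementation

We evaluate the conditions analytically and compare them with the dwell-time approach.

### A. Optimal Leader Speed

Let $C$ be invertible, so that $z=m$. Let $a_1\ge\dots\ge a_z$ be the real parts of the eigenvalues of $A$. Put $a_j^+=\max\{a_j,0\}$ and $h=\sum_ja_j^+$.

Let $v^*(L,Q)$ be the infimum of the speeds $v\ge R$ for which a speed-limited leader, with $T_s=R/v$ and $\phi_p=\phi_c$, can solve Problem 1 from every configuration in $\mathbb B(L)$.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $C$ be invertible. Up to factors $c\Lambda^p$, for $L\ge1$,*
$$v^*(L,Q)=L^{h/(h+k)}\quad\text{for fixed }Q,\qquad\sup_Qv^*(L,Q)=L^\theta,$$
*where*
$$\theta=\min_{0\le s\le1/k}\ \sum_{j=1}^z\max\{1-ks,\ a_j^+s\}.$$
*In the first formula $c$ may depend on $Q$. A smaller sampling period does not lower either exponent.*

*Proof.* By Lemma 3 and Theorem 4, it suffices to estimate the worst case of $\min_{\mathcal P}(N+D)$. The lower bound on $v$ obtained this way holds for every $T_s\le1$, because $\nu\le v/R$.

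By the Jordan form, $\sigma_{r,j}$ equals $e^{a_jt_r}$ up to a factor $c(1+r)^{m-1}$. So for $r\le\bar r$, the quantities $\ell_{r,j}$ and $V_r$ equal $e^{a_j^+t_r}$ and $e^{ht_r}$ up to factors $c\Lambda^p$. Write $L_r=Le^{-kt_r}$.

For fixed $Q$, the plan $P_r=\{q_{1,r},\dots,q_{Q,r}\}$ has $N+D\le Q(V_r+2L_r)$. Conversely, if a follower at distance $L$ is covered in round $r$, then $V_r\le N$ and $L_r\le D+\sqrt z\rho_r\le D+cN$. Minimizing $e^{ht}+Le^{-kt}$ gives the first formula.

For arbitrary $Q$, cover $\mathbb B(L_r)$ by a grid of $\prod_j\lceil L_r/\ell_{r,j}\rceil$ translates of $K_r$. Neighboring centers are at most $2\rho_r$ apart, so
$$N+D\le c\prod_j\max\{L_r,\ell_{r,j}\}.$$

Conversely, place followers so that every point of $\mathbb B(L)$ is within $R$ of one. For any plan, the sets $e^{kt_r}(P_r+2K_r)$ then cover $\mathbb B(L)$. So for some $r$, the set $P_r+2K_r$ covers a fraction at least $1/(\bar r+1)$ of $\mathbb B(L_r)$. One translate of $2K_r$ covers a fraction at most $c\prod_j\min\{1,\ell_{r,j}/L_r\}$. Hence
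$$N\ge(c\Lambda)^{-1}\prod_j\max\{L_r,\ell_{r,j}\}.$$
Setting $t_r=s\ln L$ gives the second formula. ∎

In contrast, [1] and [2] impose $\Box\Diamond_{[0,n_i]}(\|y_0-\hat y_i\|\le\eta)$, with $\|C\|\bar d\,g(n_iT_s)\le R-\eta$. The first visit to each follower must then occur by a constant time $c$.

Under (2), the path $e^{kt}y_0(t)$, $0\le t\le c$, must therefore pass within a constant distance of every $y_i(0)$ outside a fixed ball. Its length is at most $cv$. For large $L$, one follower at distance $L$ forces $v\ge L/c$. For the dense configuration in the proof above, comparing volumes forces $v\ge L^z/c$.

Since $h/(h+k)<1$ and $\theta<z$, the improvement is by a power of $L$ for every $A$. The table lists the exponents in the plane.

| Case | Fixed $Q$ | Arbitrary $Q$ |
|---|---|---|
| Dwell-time specification, any $A$ | at least $1$ | at least $2$ |
| Optimum, $A=I_2$, $k=0.2$ (a follower type of [1]) | $10/11$ | $5/3$ |
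| Optimum, $A=kI_2$ | $2/3$ | $1$ |
| Optimum, no unstable eigenvalue | $0$ | $0$ |

### B. Underactuated Followers

In [2], with $x_g=0$, the dynamics between resets are $\dot{\hat x}_i=A_c\hat x_i$ and $\dot w_i=Aw_i+d_i$, where $A_c$ is Hurwitz. Choose $a,\kappa>0$ with $\|e^{At}\|\le ce^{at}$ and $\|e^{A_ct}\|\le ce^{-\kappa t}$. Constants may now depend on $A_c$, $a$ and $\kappa$.

**Corollary 2.** *For these followers, let Assumption 1 hold and let $\|x_i(0)\|\le L$ with $L\ge1$. Suppose $\bar d\int_0^\infty\|Ce^{A_cs}\|\,ds<R_g$. If*
$$\nu\ge c\,Q\,L^{za/(za+\kappa)}$$
*for a sufficiently large constant $c$, then a speed-limited leader can satisfy $\phi_c$, keep every $w_i$ bounded, and make every follower remain in the feedback region from some finite time on.*

*Proof.* We have $\dot x_i=A_cx_i+(A-A_c)w_i+d_i$. Choose $\tau\le T_c/2$ so small that
$$\bar d\,\big(1+\|A-A_c\|g(2\tau)\big)\int_0^\infty\|Ce^{A_cs}\|\,ds<R_g.\tag{15}$$
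Let $r$ be the least nonnegative integer with $e^{(za+\kappa)t_r}\ge L$, and put $\xi_i(t)=Ce^{A_ct}x_i(0)$.

As long as the age has not exceeded $t_{r+2}$, both $y_i-\xi_i$ and its derivative have norm at most $ce^{at_r}$. Theorem 2 thus applies to a cube of half-side $c'e^{at_r}$, for a suitable constant $c'$. Its raster has at most $ce^{zat_r}$ points. For $t\ge t_r$, the norm and speed of $\xi_i$ are at most $cLe^{-\kappa t_r}\le ce^{zat_r}$.

In every round from $r$ on, use the construction of Lemma 3 with $y_0=\gamma\xi_i+b$ for each follower in turn. The scalar $\gamma$ rises from $0$ to $1$ in $\lceil e^{zat_r}\rceil$ slots, and returns to $0$ in the same way after the raster. The number of slots and the speed are both at most $cQe^{zat_r}\le cQL^{za/(za+\kappa)}$, so the trajectory is admissible.

The induction in Theorem 3 shows that every follower is serviced in each of these rounds. Hence $w_i$ is bounded, and eventually $\|w_i\|\le\bar d\,g(2\tau)$. By (15), $\limsup\|y_i\|<R_g$. ∎

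Corollary 2 needs neither a feasibility hypothesis nor a bound on the error in terms of $R$, and its speed requirement is sublinear in $L$. We do not prove a converse for this model.

## VI. Conclusion

We replaced the feasibility and error-size hypotheses of the MTL approach by a covering condition that can be checked before execution. For fully actuated followers and a speed-limited leader that must recharge periodically, the condition is sufficient. Under Assumption 3 it is also necessary, up to a polylogarithmic factor that is independent of the number of followers. Open problems include removing that factor, finding matching bounds for underactuated followers, and obtaining explicit feasibility conditions for leaders with acceleration limits or general MTL constraints.
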